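# The Gradient Complexity of Hyper-parameter Tuning: Tree Search with Shared Weights and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity methods tune hyper-parameters by training each candidate separately, on a sub-sample or for a few iterations. Their cost is the number of candidates multiplied by the cost of training one. We ask what tuning costs when a policy may use gradients of individual training examples in any way. For smooth, strongly convex training we determine this cost up to logarithmic factors, for every data set size $N$, condition number $\kappa$, accuracy $\epsilon$ and geometry of the near-optimal hyper-parameters. On large data sets the costs of training and of search *add*. In near-optimality dimension $d$ the optimal budget is $\kappa(\epsilon^{-2}+\epsilon^{-d})$, whereas every policy that trains on sub-samples needs $\kappa\epsilon^{-2-d}$. For $d<2$, global tuning therefore costs a constant number of training runs. The upper bound comes from a tree search that uses its highest fidelity at the root and its lowest at the leaves. The lower bound holds for all randomized policies, including those that use warm starts or hyper-gradients.

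## 1 Introduction

Hyper-parameter tuning is usually treated as the maximization of a black-box function $f$ over a domain $\mathcal X$. Here $f(x)$ is the validation score of the model trained with hyper-parameters $x$. Because training is expensive, Sen, Kandasamy and Shakkottai [22] combine tree search with cheap, biased and noisy evaluations. They point out that a realistic budget is only a small multiple of the cost of one complete training run.

Later work shows how far this model can go. When an evaluation of accuracy $\epsilon$ costs $c(\epsilon)$, regret $\epsilon$ costs about $\epsilon^{-d}c(\epsilon)$ [5, 7]. Each of the $\epsilon^{-d}$ competitive candidates has to be trained.

The box is not really black, however. In both motivating examples of [22], sub-sampling and early stopping, it contains an optimizer that we control. A candidate can inherit the weights of its neighbour, and two candidates can be compared on the same examples. We study how much this can save, counting evaluations of single examples.

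Our **main contributions** are as follows.

***(i)*** We give a tree search algorithm, WSTS (Section 4), and bound its cost by a quantity $\mathcal C_f(\epsilon)$ that counts near-optimal points at two scales (Theorem 1). Its simple regret with budget $\Lambda$ is $\tilde O((\kappa/\Lambda)^{1/\max\{2,d\}})$. The optimal black-box exponent is $1/(d+2)$. Corollary 2 extends the guarantee to an unknown smoothness exponent.

***(ii)*** We prove that every policy needs a budget of order $\mathcal C_f(\epsilon)$ (Theorem 2). The core is a direct-sum statement: many linear tilts of one convex function can be as hard as that many unrelated training problems.

***(iii)*** We show that the saving disappears if the policy only sees scores of models trained on sub-samples, or if the training loss is not smooth (Theorem 3).

## 2 Related Work

Optimistic search over metric spaces and hierarchical partitions goes back to [15, 4], and unknown smoothness is treated in [10, 23]. For multi-fidelity queries, Fiegel et al. [7] prove the minimax rate $\Lambda^{-1/(d+1/a)}$, up to logarithms, when the bias decays as $(\text{cost})^{-a}$. Stochastic training corresponds to $a=1/2$. De Montbrun and Gerchinovitz [5], extending [2], give nearly matching $f$-dependent bounds for certified algorithms. In these works the price of an evaluation does not depend on earlier evaluations.

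Work is shared between candidates in population based training [13], regularization path methods [17, 6], stored warm starts [20] and common random numbers [21]. Bilevel methods such as [9] use training gradients, but for non-convex $f$ they find stationary points. Paing and Jacot [19] show that *convex* optimization can cost about as much as one accurate query. We know of no earlier matching bounds for global tuning with a gradient oracle.

Our algorithm uses two known ideas. The first is multilevel Monte Carlo for parametric integrals, due to Heinrich and Sindambiwe [12]. The critical dimension two already appears there. In our problem the integrand is evaluated at unknown trained weights, on a set that shrinks adaptively. The second is the SVRG update [14] with an estimated anchor gradient [8].

One of our hard instances builds on Nemirovski's function [18], its local smoothing [11], and separate chains for different examples [24]. The closest direct-sum result that we know concerns non-smooth mixed-integer problems [3]. Our instances must be smooth and vary slowly with $x$, which calls for a different construction.

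## 3 Problem Setting

### 3.1 Details about Evaluations

There are $N$ training losses $g_i(x,w)$ and $N$ validation scores $F_i(x,w)$. The weights $w$ lie in a Euclidean space of arbitrary dimension. We write $\mathbb E_i$ for the average over $i$ and $\nabla$ for the gradient in $w$. Let

$$G=\mathbb E_i g_i,\qquad F=\mathbb E_iF_i,\qquad w^*(x)=\arg\min_w G(x,w),\qquad f(x)=F(x,w^*(x)).$$

A query $(i,x,w)$ costs one unit and returns $\nabla g_i(x,w)$ and $F_i(x,w)$. The case $N=1$ is training with exact gradients, the illustrative example of [22].

Our lower bounds allow any *local* oracle. This means that the answer is the same on any two instances whose $g_i$ and $F_i$ agree near $(x,w)$. Such an oracle may return values, Hessians and derivatives in $x$.

### 3.2 Definition of Regret

A policy makes at most $\Lambda$ queries, adaptively and possibly at random, and returns $\hat x$. Its simple regret is $S(\Lambda)=f^*-\mathbb E f(\hat x)$, where $f^*=\max f$.

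### 3.3 Structural Assumptions

The domain $(\mathcal X,\ell)$ is a compact metric space of diameter $\nu\ge1$. A set is *$r$-separated* if its points are more than $r$ apart. We assume that an $r/2$-separated subset of a ball of radius $r$ has at most $D$ points. Cubes with a norm are examples. So are binary hierarchical partitions, with $\ell(x,x')=\nu\rho^h$ when the smallest cell containing both points has depth $h$. Unless stated otherwise, $c,C>0$ depend only on $\nu$ and $D$.

**Assumption 1.** Each $g_i(x,\cdot)$ is non-negative and $1$-strongly convex, with a $\kappa$-Lipschitz gradient, where $\kappa\ge2$. Also $G(x,0)\le1$.

**Assumption 2.** For all $x,x'$ and all $w,w'$ of norm at most $3$,

$$\mathbb E_i\|\nabla g_i(x,w)-\nabla g_i(x',w)\|^2\le \ell(x,x')^2,$$

$$\mathbb E_i|F_i(x,w)-F_i(x',w')|^2\le(\ell(x,x')+\|w-w'\|)^2 .$$

After rescaling, these cover ridge-regularized logistic regression with bounded features, where $x$ sets penalties, class weights or feature scales. Neither concavity nor differentiability in $x$ is needed.

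**Definition 1.** Let $\mathcal X_\Delta=\{x:f(x)\ge f^*-\Delta\}$, and let $\mathcal N_f(\Delta,r)$ be the largest size of an $r$-separated subset of $\mathcal X_\Delta$. Define

$$\lambda(t)=\min\{\kappa t^2,\;N+\sqrt{N\kappa}\},\qquad \mathcal C_f(\epsilon)=\sup_{\epsilon\le\Delta\le r\le1}\mathcal N_f(\Delta,r)\,\lambda(r/\Delta).$$

We say that $f$ has near-optimality dimension $d$ if $\mathcal N_f(r,r)\le C_0r^{-d}$ for all $r\le1$.

Up to logarithms, $\lambda(t)$ is the cost of reducing the error of one model by a factor $t$. A training run to accuracy $\epsilon$ costs $\lambda(1/\epsilon)$. Black-box bounds are sums of terms $\mathcal N_f(\Delta,\Delta)\lambda(1/\Delta)$. In $\mathcal C_f$, a candidate pays only for its accuracy relative to the distance from its neighbours.

## 4 Algorithms

**When the metric is known.** WSTS keeps a population of candidates, each with its own weights. In each stage it arranges them in a tree and estimates all their gradients and scores by adding differences along edges. It then discards poor candidates and trains the others briefly.

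> **Algorithm 1. WSTS: Weight-Sharing Tree Search**
>
> **Inputs:** $\epsilon,\delta\in(0,1)$. Set $\bar s=\lceil\log_2(16/\epsilon)\rceil$ and $A_1=\mathcal X$.
>
> For $s=1,\dots,\bar s$, with $\Delta=2^{-s}$ and $\delta_s=\delta/(2(\bar s-s+1)^2)$:
>
> 1. **Populate.** Let $P$ be a maximal $\Delta$-separated subset of $A_s$. If $s=1$, set $w_x=0$ for $x\in P$. Otherwise copy $w_x$ from a survivor of stage $s-1$ within distance $2\Delta$ of $x$.
> 2. **Build a tree.** Choose $\{\text{root}\}=P_0\subseteq\dots\subseteq P_s=P$, where $P_h$ is a maximal $2^{-h}$-separated subset of $P$ for $h\ge1$. A point of $P_h\setminus P_{h-1}$ has depth $h$, and its parent is a nearest point of $P_{h-1}$.
> 3. **Estimate differences.** Let $\Psi_i(x)=(\nabla g_i(x,w_x),F_i(x,w_x))$ and $Y_i(x)=\Psi_i(x)-\Psi_i(\mathrm{parent}(x))$. At the root let $Y_i(x)=(\nabla g_i(x,w_x),0)$. At depth $h$, estimate $\mathbb E_iY_i(x)$ with error $\eta_h$ and failure probability $\delta_{s,h}$ (Lemma 2), where
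> $$\eta_h=\frac{\Delta}{300}\max\Big\{\frac1{(1+h)^2},\frac1{1+s}\Big\},\qquad \delta_{s,h}=\frac{\delta_s}{2^{h+2}|P_h|}.$$
> Let $(v_x,y_x)$ be the sum of the estimates on the path from the root to $x$.
> 4. **Prune.** Recommend a maximizer of $y_x$. The survivors are the points with $y_x\ge\max y-16\Delta$. Let $A_{s+1}$ be the union of the closed balls of radius $\Delta$ around them.
> 5. **Train.** Using $v_x$, improve each survivor's weights to excess training loss $\Delta^2$, with failure probability $\delta_{s,s}$ (Lemma 3).

**Remark 1.** The batch size at depth $h$ is about $\kappa4^{s-h}$, capped at $N$. Fidelity thus decreases with depth, the reverse of the schedule in [22]. A coarse region is revisited at higher fidelity only while it contains survivors. Regions at the same depth therefore receive different fidelities, a possibility raised at the end of [22].

**When the smoothness exponent is not known.** Suppose that $\ell=\nu\ell_0^{\alpha}$, where $\ell_0$ is a known doubling metric of diameter one and $\alpha\in[\alpha_{\min},1]$ is unknown. For a partition, this means that $\rho$ is unknown. We follow the parallel scheme of [10, 23].

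Split half of the budget equally among runs of WSTS with the exponents $\alpha_{\min}(1+k/\log(e/\epsilon))\le1$, for $k=0,1,\dots$. With the other half, run WSTS on the set of their recommendations, setting all distances to $\nu$.

## 5 Theoretical Results

Write $L=\log(2/\epsilon)$.

**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$, for all $\epsilon'\in[\epsilon,1]$. Within

$$C\,\mathcal C_f(\epsilon')\,L^4\big(L+\log(1/\delta)\big)$$

queries, WSTS makes an $\epsilon'$-optimal recommendation, and all its later recommendations are $\epsilon'$-optimal. It terminates within this number of queries for $\epsilon'=\epsilon$.

The next theorem shows that this is optimal, whatever the shape of the near-optimal sets.

**Theorem 2.** Fix $N\ge1$, $\kappa\ge2$, $\epsilon\le1/2000$ and any $\frac12$-Lipschitz function $\bar f$ on $\mathcal X$. Consider a policy with a local oracle and budget $\Lambda\le c\,\mathcal C_{\bar f}(\epsilon)$. There is an instance satisfying Assumptions 1 and 2 such that

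$$\mathcal N_f(\Delta,r)\le\mathcal N_{\bar f}(\Delta,r)+2D\quad\text{for all }\Delta\le r,\qquad\text{and}\qquad S(\Lambda)\ge\epsilon/4 .$$

In particular $\mathcal C_f\le C\,\mathcal C_{\bar f}$ on this instance, so the two theorems match up to logarithmic factors.

**Comparison with black-box search.** A *sub-sampling policy* repeatedly chooses $x$ and a set $I$ of examples. It pays $|I|$ and observes the exact score $F(x,w_I)$ of the minimizer $w_I$ of $\sum_{i\in I}g_i(x,\cdot)$. This is a generous version of the driving example in [22]: training costs only one pass, and candidates may share sub-samples.

**Theorem 3.** Let $\bar f$ and $\epsilon$ be as in Theorem 2. An instance with the two properties displayed there also exists in each of the following cases.

(a) The policy is a sub-sampling policy, $N\ge\kappa$, and $\Lambda\le c\,\mathcal N_{\bar f}(\epsilon,\epsilon)\min\{\kappa/\epsilon^2,N\}$. The instance satisfies Assumptions 1 and 2.

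(b) The policy has a local oracle, $N=1$, and $\Lambda\le c\,\mathcal N_{\bar f}(\epsilon,\epsilon)/\epsilon^2$. The instance has the non-smooth loss $\frac12\|w-b(x)\|^2+h(w)$, where $h$ is convex and $b,h,F$ are $1$-Lipschitz.

In case (b), the subgradient method trains a model from scratch to accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps. So without smoothness each candidate costs a full training run.

**Corollary 1.** Let $\mathcal X=[0,1]^k$ and $0\le d\le k$. Consider instances of near-optimality dimension $d$, with a large enough constant $C_0$. Up to logarithmic factors, the minimax budget for regret $\epsilon$ is given by the middle column below. Constants may depend on $k$, $d$ and $C_0$.

| Data set size | All policies | Lower bound for sub-sampling policies |
|---|---|---|
| $N\le\kappa$ | $\sqrt{N\kappa}\,\epsilon^{-d}$ | not considered |
| $\kappa\le N\le\kappa/\epsilon^2$ | $\kappa\,(N/\kappa)^{\max\{1-d/2,\,0\}}\epsilon^{-d}$ | $N\epsilon^{-d}$ |
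| $N\ge\kappa/\epsilon^2$ | $\kappa(\epsilon^{-2}+\epsilon^{-d})$ | $\kappa\,\epsilon^{-2-d}$ |

Moreover:

(a) If $d<2$, WSTS uses $O(\kappa\epsilon^{-2}\log(2/\delta))$ queries with probability at least $1-\delta$.

(b) If $N=1$ and $d>0$, the minimax budget is $\Theta(\sqrt\kappa\,\epsilon^{-d})$.

(c) Run with $\epsilon=\delta=1/\Lambda$ and stopped at budget $\Lambda$, WSTS has $S(\Lambda)=O\big((\kappa\log^5\Lambda/\Lambda)^{1/\max\{2,d\}}\big)$.

**Illustrative example.** Suppose that $f$ decays at least quadratically away from its maximizer, so that $d=k/2$. On a large data set, part (a) tunes up to three hyper-parameters for a constant multiple of the cost $\kappa/\epsilon^2$ of training once. Four hyper-parameters cost logarithmic factors more.

With exact gradients the gain is much smaller. Condition 1 of [22] charges $O(h)$ for a node at depth $h$. Warm starts remove the factor $h$, and part (b) shows that nothing further can be removed.

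**Corollary 2.** The version of WSTS for unknown $\alpha$ returns a $2\epsilon$-optimal point with probability at least $1-2\delta$, provided that $\Lambda\ge \mathcal C_f(\epsilon)\,\mathrm{polylog}(2/(\epsilon\delta))$. Here $\mathcal C_f$ is computed in the true metric, and constants may depend on $\alpha_{\min}$.

## 6 Conclusion

We have determined the gradient complexity of global hyper-parameter tuning for smooth, strongly convex training, up to logarithmic factors. Sharing weights and data saves a polynomial factor on large data sets. It saves only a logarithm with exact gradients, and essentially nothing for non-smooth losses. The exact logarithmic factors and the case of non-convex training remain open. We have not optimized the constants or tested the algorithm empirically.

## Appendix A. Regret Guarantees for WSTS

Let $\gamma_x(w)=G(x,w)-G(x,w^*(x))$, and fix a maximizer $x^*$ of $f$. We show that after Step 1 of every stage,

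$$x^*\in A_s,\qquad \|w_x\|\le3\quad\text{and}\quad\gamma_x(w_x)\le16\Delta^2\quad\text{for all }x\in P. \tag{1}$$

We first bound the cost of Steps 3 and 5 under (1). We then check that (1) is preserved, and add up the costs.

**Lemma 1.**

(a) $\|w-w^*(x)\|^2\le2\gamma_x(w)$ and $\mathbb E_i\|\nabla g_i(x,w)\|^2\le2\kappa G(x,w)$. Also
$$\mathbb E_i\|\nabla g_i(x,w)-\nabla g_i(x,w^*(x))\|^2\le2\kappa\gamma_x(w).$$

(b) $\|w^*(x)\|\le\sqrt2$, and $f$ is $2$-Lipschitz.

(c) If $\|w\|\le3$, then $\gamma_{x'}(w)\le2\gamma_x(w)+2\ell(x,x')^2$.

*Proof.* Part (a) follows from strong convexity, smoothness with non-negativity, and co-coercivity, respectively (see [14] for the last). Taking $w=0$ gives the norm bound in (b). Strong convexity gives $\|w^*(x)-w^*(x')\|\le\|\nabla G(x',w^*(x))\|\le\ell(x,x')$, so $f$ is $2$-Lipschitz.

For (c), put $\ell=\ell(x,x')$. The function $G(x',\cdot)-G(x,\cdot)$ is $\ell$-Lipschitz on the ball of radius $3$. Hence

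$$\gamma_{x'}(w)\le G(x,w)-G(x,w^*(x'))+\ell\|w-w^*(x')\|\le\gamma_x(w)+\ell^2+\tfrac12\gamma_{x'}(w).\qquad\blacksquare$$

**Lemma 2.** Under (1), the estimate at a node of depth $h$ can be computed with $C\min\{N,\ \kappa4^{-h}\eta_h^{-2}\log(1/\delta_{s,h})\}$ queries.

*Proof.* Let $x$ have parent $x'$, so that $\ell(x,x')\le2\nu2^{-h}$. By (1) and Lemma 1(c), both $\gamma_x(w_x)$ and $\gamma_x(w_{x'})$ are at most $C4^{-h}$. Lemma 1(a) then gives

$$\|w_x-w_{x'}\|\le C2^{-h},\qquad \mathbb E_i\|\nabla g_i(x,w_x)-\nabla g_i(x,w_{x'})\|^2\le C\kappa4^{-h}.$$

With Assumption 2, this yields $\mathbb E_i\|Y_i(x)\|^2\le C\kappa4^{-h}$. At the root the same bound follows from Lemma 1(a).

If a random vector has second moment at most $V\ge\eta^2$, the geometric median of means estimates its mean within $\eta$, with failure probability $\delta'\le1/2$, from $O(V\eta^{-2}\log(1/\delta'))$ independent samples. This holds in every dimension [16]. Each sample of $Y_i(x)$ takes at most two queries. If more than $N$ samples are required, we compute the mean exactly. ∎

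**Lemma 3.** Suppose that $\gamma_x(w_0)\le16\Delta^2$ and $\|v-\nabla G(x,w_0)\|\le\Delta/100$. Then $C\lambda(1)\log(2/\delta')$ queries produce weights $w$ with $\gamma_x(w)\le\Delta^2$, with probability at least $1-\delta'$.

*Proof.* Suppose first that $N\le\kappa$. Katyusha [1], applied to the convex functions $g_i-\frac12\|w\|^2$ with regularizer $\frac12\|w\|^2$, multiplies the expected excess loss by $\vartheta$ in $O((N+\sqrt{N\kappa})\log(1/\vartheta))$ queries. Take $\vartheta=\delta'/16$ and use Markov's inequality.

Now let $N>\kappa$, and drop $x$ from the notation. Put $R=6\Delta$ and $a=1/50000$. Let $\Pi$ be the projection onto the ball of radius $R$ around $w_0$, which contains $w^*$. With independent uniform indices $i_t$, iterate

$$\hat g_t=\nabla g_{i_t}(w_t)-\nabla g_{i_t}(w_0)+v,\qquad w_{t+1}=\Pi\big(w_t-(a/\kappa)\hat g_t\big).$$

Set $Z_t=\langle\hat g_t,w_t-w^*\rangle-\frac a{2\kappa}\|\hat g_t\|^2$. Expanding $\|w_{t+1}-w^*\|^2$ and telescoping gives $\sum_{t<T}Z_t\le\kappa R^2/(2a)$.

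We have $\|v\|\le2\sqrt\kappa R$, so $\|\hat g_t\|\le3\kappa R$ and $|Z_t|\le3R\|\hat g_t\|\le9\kappa R^2$. Write $\mathbb E_t$ for expectation given the past. By Lemma 1(a),

$$\mathbb E_t\|\hat g_t\|^2\le6\kappa\gamma(w_t)+15\kappa R^2 .$$

With $\theta=a/(\kappa R^2)$, convexity now gives

$$\mathbb E_tZ_t-\theta\,\mathbb E_tZ_t^2\ge\gamma(w_t)-\frac{2R\Delta}{100}-\frac{10a}\kappa\mathbb E_t\|\hat g_t\|^2\ge\frac{\gamma(w_t)}2-\frac{\Delta^2}4 .$$

We have $\theta|Z_t|\le1$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. Thus $\exp\big(\theta\sum_t(\mathbb E_tZ_t-\theta\mathbb E_tZ_t^2-Z_t)\big)$ is a supermartingale. With probability at least $1-\delta'$,

$$\sum_{t<T}\Big(\frac{\gamma(w_t)}2-\frac{\Delta^2}4\Big)\le\frac{\kappa R^2}a\Big(\frac12+\log\frac1{\delta'}\Big).$$

Take $T=\lceil(144\kappa/a)(\frac12+\log\frac1{\delta'})\rceil$ and return the average iterate. ∎

**Proof of Theorem 1.** The failure probabilities in stage $s$ sum to at most $\delta_s$, and $\sum_s\delta_s\le\delta$. We work on the event that no call to Lemma 2 or 3 fails.

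*Correctness.* Property (1) holds for $s=1$. Assume that it holds at stage $s$. Since $\sum_h\eta_h\le\Delta/100$, we have $\|v_x-\nabla G(x,w_x)\|\le\Delta/100$. Let $y^\circ$ be the true validation score of the root's weights. Since $\|w_x-w^*(x)\|\le6\Delta$,

$$|y_x+y^\circ-f(x)|\le7\Delta .$$

Some $x^\circ\in P$ is within $\Delta$ of $x^*$, and it satisfies $y_{x^\circ}+y^\circ\ge f^*-9\Delta$. Every $x\in P$ satisfies $y_x+y^\circ\le f^*+7\Delta$. So $x^\circ$ survives, the recommendation is $16\Delta$-optimal, and all survivors are $32\Delta$-optimal. Hence

$$x^*\in A_{s+1}\subseteq\mathcal X_{34\Delta}. \tag{2}$$

After Step 5, a survivor's weights have excess loss at most $\Delta^2$ and norm at most $2\sqrt2$. By Lemma 1(c), a point that inherits them has excess loss at most $4\Delta^2=16(\Delta/2)^2$. This proves (1) at stage $s+1$.

*Cost.* It suffices to count the stages $s\le\lceil\log_2(16/\epsilon')\rceil$, in which $\Delta\ge\epsilon'/32$. Put $r=2^{-h}$. We claim that

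$$|P_h|\,\lambda(r/\Delta)\le C\,\mathcal C_f(\epsilon').$$

If $68r\le1$, then (2) and the doubling property give $|P_h|\le\mathcal N_f(68\Delta,r)\le C\mathcal N_f(68\Delta,68r)$, which proves the claim. Otherwise $|P_h|\le C$ and $\lambda(r/\Delta)\le C\lambda(1/\epsilon')\le C\,\mathcal C_f(\epsilon')$.

Next, $\eta_h\ge c\Delta/L$ and $\log(1/\delta_{s,h})\le C(1+h)+\log(1/\delta_s)$. By Lemma 2, each depth of each stage costs at most $C\,\mathcal C_f(\epsilon')L^2(L+\log(1/\delta))$. By Lemma 3 and the claim with $h=s$, the same bound holds for Step 5. There are $O(L^2)$ pairs $(s,h)$. ∎

**Proof of Corollary 1.** For $\Delta\le r$ we have $\mathcal N_f(\Delta,r)\le C_0r^{-d}$. This order is attained by $\bar f=-\frac12\ell(\cdot,E)$, where $E$ is a product of Cantor sets of total dimension $d$ (a point if $d=0$, the cube if $d=k$). The table follows from Theorems 1–3 by maximizing $r^{-d}\lambda(r/\epsilon)$ over $r\in[\epsilon,1]$.

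For (a), use $|P_h|\le C2^{dh}$ and $\eta_h\ge c\Delta/(1+h)^2$. Stage $s$ costs at most

$$C\kappa4^s\sum_{h\le s}2^{(d-2)h}(1+h)^4\big(1+h+\log(1/\delta_s)\big)\le C\kappa4^s\log(1/\delta_s).$$

The sum over $s$ is $O(\kappa4^{\bar s}\log(2/\delta))$.

For (b), Step 3 is exact, and Step 5 can use $O(\sqrt\kappa)$ steps of deterministic accelerated gradient descent. The total is $O(\sqrt\kappa\sum_s2^{ds})$, which matches Theorem 2.

Part (c) follows from Theorem 1 and $\mathcal C_f(\epsilon')\le C\kappa(\epsilon')^{-\max\{2,d\}}$. The failure event contributes at most $2\nu/\Lambda$. ∎

**Proof of Corollary 2.** There are $J=O(L)$ runs. One of them uses an exponent $\alpha'\le\alpha$ with $\alpha/\alpha'\le1+1/\log(e/\epsilon)$. Its metric dominates the true one, so Assumption 2 holds for it. For $r\ge\epsilon$, a set that is $r$-separated in this metric is $r/(e\nu)$-separated in the true one. Thus $\mathcal C_f(\epsilon)$ grows by at most a constant factor, and this run returns an $\epsilon$-optimal point with probability at least $1-\delta$.

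Assumption 2 also holds in the final run. Its populations have at most $J$ points, so Lemmas 2 and 3 bound its cost by $J\lambda(1/\epsilon)$ times logarithmic factors. With probability at least $1-\delta$, it loses at most a further $\epsilon$. ∎

## Appendix B. Lower Bounds

We hide one training problem near each of $M$ candidates. The difficulty is to stop a policy from solving them together. If the loss is a sum of terms on known disjoint blocks of coordinates, one query advances every block. If it is a fixed quadratic plus a tilt and $F$ is linear, one adjoint solve serves every candidate. We construct losses for which a query is informative about only a bounded number of candidates.

### B.1 Reduction to detecting a peak

Choose $(\Delta,r)$ that attains $\mathcal C_{\bar f}(\epsilon)$ within a factor of two. If $\Delta>1/2000$, replace the pair by $(\epsilon,1)$. Otherwise replace $r$ by $\max\{r,2000\Delta\}$. Either change loses only a constant factor. We may therefore assume that $t=r/(2000\Delta)\ge1$.

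Take $r$-separated points $x_1,\dots,x_M$ that are $\Delta$-optimal for $\bar f$, with $M\ge\frac12\mathcal N_{\bar f}(\Delta,r)$, and a point $x_0$ at distance at least $\Delta$ from all of them. If the packing has two or more points, one of them serves as $x_0$. Otherwise $x_0$ exists because $\nu\ge1$. For $j\ge1$, define

$$f_0(x)=\max\{\bar f(x),\ \bar f^*+\Delta-\ell(x,x_0)\},\quad c_j(x)=\bar f^*+2\Delta-\ell(x,x_j),\quad f_j=\max\{f_0,c_j\}.$$

These functions have three properties.

- We have $c_j(x)-f_0(x)\le3\Delta-\ell(x,x_j)/2$. So $c_j<f_0$ outside the closed ball $U_j$ of radius $6\Delta$ around $x_j$. These balls are disjoint.
- The $\Delta'$-optimal set of $f_0$ or $f_j$ is covered by that of $\bar f$ and two balls of radius $\Delta'$. This gives the packing bound in Theorem 2.
- The regrets of any point $x$ under $f_0$ and $f_j$ sum to at least $\min\{\Delta,\ell(x,x_0)\}+\min\{\Delta,\ell(x,x_j)\}\ge\Delta$.

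It therefore suffices to construct random instances with $f=f_0$ and with $f=f_j$, for some $j$, under which the laws of the policy's output are within total variation distance $1/2$. One instance then has regret at least $\Delta/4\ge\epsilon/4$.

Let $e_1,\dots,e_M$ be the first $M$ coordinate vectors. Put $q=r/4$ and

$$\beta(x)=\sum_j\min\{1,(2-\ell(x,x_j)/q)_+\}\,e_j .$$

The terms have disjoint supports, $q\beta$ is $1$-Lipschitz, and $\beta=e_j$ on $U_j$.

Let $H_i\ge0$ be convex functions with $(\kappa-1)$-Lipschitz gradients and $H_i(0)=0$. Let $T_j$ be $2$-Lipschitz functions, and let $J\subseteq\{1,\dots,M\}$. Define

$$g_i(x,w)=\tfrac12\|w-q\beta(x)\|^2+q^2H_i(w/q),$$

$$F_i(x,w)=\max\Big\{f_0(x),\ \max_{j\in J}\min\big\{c_j(x),\ f_0(x)+\tfrac q2T_j(w/q)\big\}\Big\}.$$

Assumptions 1 and 2 hold. From now on we measure weights in units of $q$. For $x\in U_j$ the trained weights are

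$$w^j=\arg\min_w\ \tfrac12\|w-e_j\|^2+\mathbb E_iH_i(w). \tag{3}$$

A candidate $j\in J$ does not affect $f$ if $T_j(w^j)\le0$. Since $q/(160t)\ge3\Delta$, it contributes its whole peak $c_j$ if

$$T_j(w^j)\ge\frac1{80t}. \tag{4}$$

### B.2 The cost of sampling

**Lemma 4.** If $N\ge12800$, the required instances exist whenever $\Lambda\le cM\min\{\kappa t^2,N\}$.

*Proof.* Set

$$K=\min\Big\{\kappa-1,\frac N{12800}\Big\},\qquad\tau=\min\Big\{t,\sqrt{\frac N{12800K}}\Big\}.$$

Both are at least $1$, and $K\tau^2\ge c\min\{\kappa t^2,N\}$. Given bits $a_{ij}$, let

$$B_i=\{w\in\mathbb R^M:\ \|w\|\le1,\ \ w_j\le\tfrac34\text{ whenever }a_{ij}=1\},\qquad H_i=\tfrac K2\operatorname{dist}(\cdot,B_i)^2 .$$

*A query depends on one bit.* Let $\pi$ be the projection onto the unit ball. At most one coordinate of $\pi(w)$ exceeds $0.72$. Call it $j$, choosing $j$ arbitrarily if there is none. For $w'$ near $w$, all other coordinates of $\pi(w')$ are below $3/4$.

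Project $w'$ onto the set obtained from $B_i$ by dropping the coordinate constraints other than the $j$-th. The result either equals $\pi(w')$ or has $j$-th coordinate $3/4$. In both cases its other coordinates are below $3/4$, so it lies in $B_i$. Hence near $w$ the function $H_i$ is determined by $a_{ij}$. We let the oracle reveal this bit.

*The instances.* Let $\hat p_j=\mathbb E_ia_{ij}$. The first-order condition in (3) gives

$$w^j=\Big(\frac34+\frac1{4(1+K\hat p_j)}\Big)e_j .$$

Put $p_1=1/(4K)$ and $p_0=(1+1/\tau)p_1$. For $b\in\{0,1\}$, let $Q_b$ be the law of $N$ independent Bernoulli$(p_b)$ bits, conditioned on their average being within $1/(16K\tau)$ of $p_b$. By Chebyshev's inequality, the conditioning removes probability at most $128K\tau^2/N\le0.01$.

In the null instance, all columns $(a_{ij})_i$ are independent with law $Q_0$. In alternative $j$, column $j$ has law $Q_1$ instead. In both cases take $J=\{1,\dots,M\}$ and

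$$T_j(w)=w_j-\frac34-\frac1{5+3/(4\tau)} .$$

Under $Q_0$ we have $K\hat p_j\ge\frac14+\frac3{16\tau}$, so $T_j(w^j)\le0$. Under $Q_1$ we have $K\hat p_j\le\frac14+\frac1{16\tau}$, so $T_j(w^j)\ge1/(64\tau)$ and (4) holds. The objectives are thus $f_0$ and $f_j$.

*Indistinguishability.* Under the null, some column $j$ has at most $\Lambda/M$ of its bits read in expectation. With probability at least $0.9$, at most $n_1=\lfloor10\Lambda/M\rfloor$ of them are read. Both $Q_0$ and $Q_1$ are exchangeable, so adaptively chosen fresh bits have the same law as bits read in a fixed order.

The Kullback–Leibler divergence of Bernoulli$(p_0)$ from Bernoulli$(p_1)$ is at most $(p_0-p_1)^2/(p_1(1-p_1))\le1/(3K\tau^2)$. Couple the other columns identically and the first $n_1$ fresh bits of column $j$ optimally. By Pinsker's inequality, the outputs differ with probability at most

$$0.1+0.02+\sqrt{n_1/(6K\tau^2)}\le1/2 .\qquad\blacksquare$$

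### B.3 The cost of conditioning

**Lemma 5.** If $\kappa-1\ge1200N$, the required instances exist whenever $\Lambda\le cM\sqrt{N\kappa}$.

*Proof.* Let $n=\lfloor\sqrt{(\kappa-1)/(1200N)}\rfloor$ and $m=Nn\ge c\sqrt{N\kappa}$. Besides the coordinates $w_1,\dots,w_M$, give each triple $(i,j,k)\in[N]\times[M]\times[n]$ its own block of $n_0$ coordinates, with $n_0$ chosen below. Let $v_{ijk}$ be independent uniform unit vectors in these blocks, and let $\bar v_j=m^{-1/2}\sum_{i,k}v_{ijk}$. Define

$$h_i(w)=\max\Big\{0,\ \ 2\sqrt m(\|w\|-1),\ \ \max_{j,k}\Big(w_j-\frac12-\frac k{20n}-\sqrt m\langle v_{ijk},w\rangle\Big)\Big\},$$

$$H_i(w)=\min_{w'}\ h_i(w')+\tfrac{\kappa-1}2\|w-w'\|^2 .$$

Every term of $h_i$ is convex and $2\sqrt m$-Lipschitz. The Moreau envelope $H_i$ therefore meets the requirements of Section B.1. Its minimum is attained within distance $2\sqrt m/(\kappa-1)$ of $w$, and

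$$h_i\ge H_i\ge h_i-2m/(\kappa-1)\ge h_i-1/600.$$

Put $T_j(w)=\langle\bar v_j,w\rangle-\|w\|/40-1/80$. The null instance has $J=\emptyset$, and alternative $j$ has $J=\{j\}$.

*The trained weights.* At $\frac34e_j+\frac14\bar v_j$ every $h_i$ vanishes, so the objective in (3) equals $1/16$.

Suppose that $\langle\bar v_j,w\rangle\le1/20$. Averaging the terms of candidate $j$ over $i$ and $k$ gives $\mathbb E_ih_i(w)\ge(w_j-0.6)_+$. The objective at $w$ is then at least

$$\tfrac12(1-w_j)^2+(w_j-0.6)_+-\tfrac1{600}\ge0.08-\tfrac1{600}>\tfrac1{16}.$$

Hence $\langle\bar v_j,w^j\rangle>1/20$. Also $\|w^j\|\le1$, because $0$ minimizes $\mathbb E_iH_i$ and proximal maps are non-expansive. So $T_j(w^j)\ge1/80$, and (4) holds.

*A simulated oracle.* For each pair $(i,j)$, the simulation reveals $v_{ij1},v_{ij2},\dots$ in order. On a query $(i,x,w)$ with $\|w\|\le2$, it reveals the next vector of $(i,j)$, if any, for every $j$ with $w_j\ge0.4$. There are at most $25$ such $j$. If $\|w\|>2$, it reveals nothing. It then answers as if the unrevealed terms were deleted from $h_i$, and with $F_i=f_0$.

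Given the simulated history, the unrevealed vectors are still independent and uniform, so $\mathbb E\langle v,w\rangle^2\le\|w\|^2/n_0$. By Chebyshev's inequality and a union bound, we can choose $n_0$, independently of the policy, so that the following has probability at least $0.9$:

$$\sqrt m\,|\langle v,w\rangle|\le\frac{\|w\|}{1000n}\quad\text{for every query }w\text{ and every }v\text{ unrevealed before it.} \tag{5}$$

On this event, each deleted term $(j,k)$ is smaller at $w$ than some retained term:

- If $\|w\|>2$, it is below the norm term by at least $0.999\|w\|-1.5>0.4$.
- If $\|w\|\le2$ and $w_j<0.4$, it is below zero by more than $0.09$.
- Otherwise it is below the newly revealed term of $(i,j)$ by at least $\frac1{20n}-\frac4{1000n}>\frac{0.04}n$.

On the ball of radius $3\sqrt m/(\kappa-1)$ around $w$, each term changes by at most $6m/(\kappa-1)\le1/(200n)$. Deleting terms therefore leaves $h_i$ unchanged on this ball, and leaves $H_i$ unchanged near $w$. So on the event (5), the simulation agrees with the null instance.

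*The peak stays hidden.* At most $25\Lambda$ vectors are revealed in total. If $\Lambda\le cMm$, there is a candidate $j$ of whose $m$ vectors at most $m/6400$ are revealed, with probability at least $0.9$. In that case, Cauchy–Schwarz for the revealed vectors and (5) for the others give

$$\langle\bar v_j,w\rangle\le\frac{\|w\|}{80}+\frac{\|w\|}{1000}$$

at every query. Thus $T_j<0$ near every query, and the simulation also agrees with alternative $j$. The two outputs coincide with probability at least $0.8$. ∎

### B.4 Completing the proofs

**Proof of Theorem 2.** By the choice of $(\Delta,r)$, we have $\mathcal C_{\bar f}(\epsilon)\le CM\lambda(t)$. There are three cases.

If $\kappa-1\ge1200N$, then $\lambda(t)\le2\sqrt{N\kappa}$, and Lemma 5 applies.

If $\kappa-1<1200N$ and $N\ge12800$, then $\lambda(t)\le C\min\{\kappa t^2,N\}$, and Lemma 4 applies.

Otherwise $\lambda(t)\le C$. Take $H_i=0$ and $T_j\equiv1$, with $J=\emptyset$ for the null and $J=\{j\}$ for alternative $j$. Only a query with $x\in U_j$ distinguishes them. If $\Lambda\le M/2$, some $U_j$ is queried with probability at most $1/2$ under the null. ∎

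**Proof of Theorem 3.** Use Section B.1 with $\Delta=\epsilon$ and $r=2000\epsilon$. By the doubling property, $M\ge c\,\mathcal N_{\bar f}(\epsilon,\epsilon)$.

(a) Keep $f_0$ and $c_j$, but use different losses, with unscaled weights. Let $k_0=\lfloor N/(\kappa-1)\rfloor$ and $K=N/k_0$, so that $\kappa-1\le K\le2(\kappa-1)$. For orthonormal vectors $u_0,\dots,u_{k_0}$, set

$$g_i(x,w)=\tfrac12\|w\|^2+\mathbf 1\{i\le k_0\}\,\tfrac K4\|w-u_0-u_i\|^2 .$$

Then $w^*=\frac13(u_0+k_0^{-1}\sum_{i=1}^{k_0}u_i)$. Take $F_i=f_0(x)$ for the null and $F_i=\max\{f_0(x),\,c_j(x)-\|w-w^*\|\}$ for alternative $j$. Both assumptions hold. A query $(x,I)$ distinguishes the two only if $x\in U_j$ and $\|w_I-w^*\|\le3\epsilon$.

Let $I$ contain $k$ indices $i\le k_0$. If $k=0$, then $w_I=0$ and the query is uninformative. Otherwise

$$w_I=\frac z{1+z}\Big(u_0+\frac1k\sum_{i\in I,\,i\le k_0}u_i\Big),\qquad z=\frac{Kk}{2|I|}.$$

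Suppose that $\|w_I-w^*\|\le3\epsilon$. The $u_0$ coordinate forces $z/(1+z)\in[\frac14,\frac12]$, so $|I|\ge Kk/2$. If $k\le k_0/2$, then $k$ coordinates of $w_I-w^*$ are at least $\frac1{4k}-\frac1{3k_0}\ge\frac1{12k}$, which forces $k\ge(36\epsilon)^{-2}$.

Every informative query therefore costs at least $c\min\{\kappa/\epsilon^2,N\}$. Under the stated budget there are at most $M/2$ such queries. So under the null, some $U_j$ receives one with probability at most $1/2$.

(b) Use the construction of Lemma 5 with $N=1$, $m=n=\lfloor1/(4q^2)\rfloor$ and $H_1=h_1$, without smoothing. The function $q^2h_1(w/q)$ is convex and $1$-Lipschitz. The bound on $T_j(w^j)$ is unchanged. The three comparisons between deleted and retained terms are strict, so the simulation is again correct near each query. Detection thus requires $cMm\ge cM/\epsilon^2$ queries. ∎
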